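# Sample Exponents for Rank-One Projection Adaptation of Wide Random Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under projection adaptation, fine-tuning deletes input directions from a pre-trained two-layer network. A recent closed-form method estimates this update from second-order Stein matrices. We determine how far its sample size can be improved when one of $d$ directions is deleted. Our model has Gaussian inputs and noise, a known Gaussian first layer, an unknown Gaussian output layer, and width much larger than $(n+d)^2$, where $n$ is the sample size.

For ReLU networks with a fixed number $q\ge2$ of outputs, order $d^2$ samples are necessary, and the existing method is optimal up to a logarithm. With one output, the optimal sample size rises to $d^{5/2}$ for ReLU and to $d^{7/3}$ for a shifted ReLU, again up to a logarithm. For both activations, the existing method fails with $d^{3-\gamma}$ samples for every $\gamma>0$. Our lower bounds hold for all estimators, whatever their running time, and a new closed-form estimator matches them. We give a lower bound for every Lipschitz activation, and match it except when an explicit Gaussian moment vanishes.

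## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022, LoRA) fits a small update to a large pre-trained model. The paper *Consistent Low-Rank Adaptation of Two-layer Neural Networks: A Nonparametric Statistics Approach*, cited below as CLA, asks when the update itself can be recovered. It assumes that the target network sees its input through an unknown orthogonal projection. It estimates the range of this projection by applying Stack-SVD (Baharav et al., 2025) to one second-order Stein matrix per output, in the tradition of principal Hessian directions (Li, 1992). Its error bound has order $n^{-1/2}$, with the dimension and the spectral gaps absorbed into the constant.

The dependence on dimension is unusual here. An update of *low* rank deletes few directions, so the retained subspace has nearly *full* dimension. In the basic case, the response depends on $d-1$ directions and the task is to find the one it ignores. That direction is a null vector of the population Stein matrix. For a random network with one output, it lies in the middle of the spectrum.

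Earlier work addresses other regimes. With a bounded number of indices, order $d$ samples suffice statistically, and higher powers of $d$ arise from computational restrictions (Damian et al., 2024; 2025). Huang et al. (2023) prove minimax bounds for a growing number of indices in terms of a signal-to-noise ratio for inverse regression. For LoRA, Dayi & Chen (2024) learn rank-one updates orthogonal to the pre-trained neurons when the output layer is known, and Arunan (2026) derives an excess-risk lower bound of order $rd/n$ at rank $r$ from trace regression. The Stack-SVD thresholds of Baharav et al. (2025) concern low-rank signals. The closest random matrix problem is the negatively spiked Wishart model (Perry et al., 2018; Bandeira et al., 2020), which resembles our case $q\ge2$. To our knowledge, none of these works gives the exponents below.

With one output, the second-order Stein matrix confines the deleted direction to a window of about $d^3/n$ eigenvectors. A second statistic, too weak to search all of $\mathbb R^d$, can finish the search inside this window. We prove that this combination has the optimal sample exponent. Our contributions, all for the wide random model of Assumption 2.1, are as follows:

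1. **Lower bounds for all estimators**: the number of outputs and two Hermite coefficients of the activation determine an exponent $\theta\in\{2,7/3,5/2,3\}$. With $o(d^\theta)$ samples, no estimator asymptotically improves on the zero update.

2. **The limits of Stack-SVD**: when the second Hermite coefficient is nonzero, the CLA estimator has the optimal exponent for $q\ge2$. For $q=1$, it fails at every exponent below $3$.

3. **A matching closed-form estimator**: in the remaining cases, a two-stage spectral method succeeds once $n\gg d^\theta\log d$. If the third Hermite coefficient vanishes, it needs a nondegeneracy condition, which ReLU satisfies.

## 2 Problem Setup

We observe $n$ pairs $(Z_i,Y_i)\in\mathbb R^d\times\mathbb R^q$ from the model

$$Y_i=(W_2+\Delta_2)\,a\big((W_1+\Delta_1)Z_i\big)+\epsilon_i. \tag{1}$$

The prior weights $W_1\in\mathbb R^{m\times d}$ and $W_2\in\mathbb R^{q\times m}$ and the activation $a$ are known. All limits are taken as $d\to\infty$, with $a$ and $q$ fixed.

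**Assumption 2.1.** *(Rank-one projection of a wide random network) The activation is Lipschitz, and $m/(n+d)^2\to\infty$. We have $W_1+\Delta_1=W_1P$ with $P=I-uu^T$. The matrix $W_2$ is deterministic, and the following are independent:*

- *$u$ is uniform on the unit sphere;*
- *$W_1$ has i.i.d. $\mathcal N(0,1/d)$ entries;*
- *the target output layer $W_2+\Delta_2$ has i.i.d. $\mathcal N(0,1/m)$ entries;*
- *$Z_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,I_q)$ for $i\le n$.*

The projection assumption of CLA holds exactly, and the inputs and noise are Gaussian as in its simulations. The target task has a fresh output layer. For $q=1$, both updates have rank one.

We measure recovery of $\Delta_1=-W_1uu^T$ by

$$\mathcal R(\widehat\Delta_1)=\frac dm\,\mathbb E\|\widehat\Delta_1-\Delta_1\|_F^2.$$

The zero update has risk $1$. An estimator may be any function of $W_1$, $W_2$ and the sample.

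**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^r}$ for the $L^r$ norm. Constants may depend on $a$ and $q$. The relation $b\gg b'$ means $b/b'\to\infty$, and "with high probability" means with probability tending to one. Throughout, $\xi\sim\mathcal N(0,1)$ and $\mathrm{He}_k$ is the monic Hermite polynomial. Define

$$\alpha_k=\mathbb E[a(\xi)\mathrm{He}_k(\xi)],\qquad 
\nu=\mathbb E\Big[\big(a(\xi)-\alpha_0-\alpha_1\xi-\tfrac{\alpha_2}2(\xi^2-1)\big)^2(\xi^2-1)\Big].$$

The second-order score is $S(z)=zz^T-I$. The third-order score $S_3(z)$ is the $d\times d^2$ matrix with entries $z_jz_kz_l-z_j\delta_{kl}-z_k\delta_{jl}-z_l\delta_{jk}$. Table 1 defines $\theta$.

| | $\alpha_3\ne0$ | $\alpha_3=0$ |
|---|---|---|
| $\alpha_2\ne0$, $q\ge2$ | $2$ | $2$ |
| $\alpha_2\ne0$, $q=1$ | $7/3$ | $5/2$ |
| $\alpha_2=0$, any $q$ | $5/2$ | $3$ |

**Table 1:** The exponent $\theta$.

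## 3 Model Estimation within a Spectral Window

We first recall the CLA estimator. Let $\widehat B_j=\frac1n\sum_iY_{ij}S(Z_i)$. We give the method the true subspace dimension, so that it keeps the top $d-1$ left singular vectors of $[\widehat B_1,\dots,\widehat B_q]$. Let $\widehat u_{\rm St}$ be the remaining one. For every rank constraint $k_1\ge1$ and ridge parameter $\lambda_1\ge0$, equation (9) of CLA becomes

$$\widehat\Delta_1^{\rm St}=-\frac1{1+\lambda_1}W_1\widehat u_{\rm St}\widehat u_{\rm St}^T. \tag{2}$$

Our estimator keeps many small singular vectors as candidates. It then chooses a direction in their span using a second matrix, whose population version is well conditioned on $u^\perp$. It uses only the first output, which we write as $Y_i$.

---

**Algorithm 1** Projection adaptation within a spectral window

---

**Require:** $W_1$, $a$, $\{Z_i,Y_i\}_{i=1}^n$

1. Take three disjoint folds of size $N=\min\{\lfloor n/3\rfloor,\lceil d^\theta\log^2d\rceil\}$. Write $\widehat{\mathbb E}_l$ for the average over fold $l$.

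2. If $\alpha_2\ne0$, set $D=\min\{d,\lceil d^3\log d/N\rceil\}$. Let $U\in\mathbb R^{d\times D}$ contain orthonormal eigenvectors of $\widehat{\mathbb E}_1[YS(Z)]$ for the $D$ eigenvalues closest to zero. If $\alpha_2=0$, set $D=d$ and $U=I$.

3. If $\alpha_3\ne0$, set $\widehat T_l=\widehat{\mathbb E}_l[YS_3(Z)]$ and
$$\widehat Q=\tfrac12U^T\big(\widehat T_2\widehat T_3^T+\widehat T_3\widehat T_2^T\big)U.$$

4. If $\alpha_3=0$, set $\widehat g(z)=\widehat{\mathbb E}_2[Y]+\widehat{\mathbb E}_2[YZ]^Tz+\frac12\langle\widehat{\mathbb E}_2[YS(Z)],S(z)\rangle$ and
$$\widehat Q=\operatorname{sign}(\nu)\,U^T\,\widehat{\mathbb E}_3\big[(Y-\widehat g(Z))^2S(Z)\big]\,U.$$

5. Let $\widehat y$ be a unit eigenvector for the smallest eigenvalue of $\widehat Q$, and set $\widehat u=U\widehat y$.

6. **return** $\widehat\Delta_1=-W_1\widehat u\widehat u^T$.

---

Like (2), the algorithm needs only sample moments and eigendecompositions. Step 3 uses tensor unfolding (Richard & Montanari, 2014), with a product over distinct samples as in Damian et al. (2025). Step 4 transforms the response before forming a Stein matrix, as in Mondelli & Montanari (2018). The new element is to restrict these statistics to the window $U$.

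## 4 Theoretical Analysis

Our main result places no restriction on computation.

**Theorem 4.1** (Lower bound). *Under Assumption 2.1, if $n=o(d^\theta)$, then $\inf_{\widehat\Delta_1}\mathcal R(\widehat\Delta_1)\to1$. Moreover, if $q=1$ and $d^{2.1}\le n\le d^{5/2}$, then*

$$\inf_{\widehat\Delta_1}\mathcal R(\widehat\Delta_1)\ge1-C\Big(\frac{n^2}{d^5}+\alpha_3^2\frac{n^3}{d^7}\Big)-o(1). \tag{3}$$

The usual Fano argument compares the information in the sample with $d$. When $\alpha_2\neq0$, it stops at $n\asymp d^2$, where the quadratic part of the network becomes learnable. To go further, we reveal a noisy copy of this quadratic part. We show that the posterior of $u$ is still as diffuse as a uniform vector in dimension $d^3/n$. In the range of (3), the rest of the sample carries only $O(n/d^2+\alpha_3^2n^2/d^4)$ nats about $u$. The two balances

$$\frac n{d^2}=\frac{d^3}n\qquad\text{and}\qquad\frac{n^2}{d^4}=\frac{d^3}n$$

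give the exponents $5/2$ and $7/3$.

We next compare the CLA estimator with this bound.

**Theorem 4.2** (Stack-SVD). *Suppose Assumption 2.1 holds and $\alpha_2\ne0$.*

1. *If $q\ge2$, $\lambda_1=0$ and $n\gg d^2\log d$, then $\mathcal R(\widehat\Delta_1^{\rm St})\to0$.*
2. *If $q=1$ and $n\le d^{3-\gamma}$ for a fixed $\gamma>0$, then $\liminf\mathcal R(\widehat\Delta_1^{\rm St})\ge1$ for every choice of $\lambda_1\ge0$.*

A single random symmetric matrix nearly annihilates many directions. Two independent ones share no such direction other than $u$. This is why the second output changes the exponent.

**Theorem 4.3** (Matching upper bound). *Suppose Assumption 2.1 holds, and that $q=1$ or $\alpha_2=0$. If $\alpha_3=0$, suppose also that $\nu\ne0$. If $n\gg d^\theta\log d$, then Algorithm 1 satisfies $\mathcal R(\widehat\Delta_1)\to0$.*

Together, the theorems determine the optimal sample size up to a factor of order $\log d$ in every cell of Table 1. The last two cells of the right column are subject to $\nu\ne0$.

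## 5 Examples

**ReLU.** Here $\alpha_2=(2\pi)^{-1/2}$, and $\alpha_3=0$ because the odd part of ReLU is linear. Put $c=\sqrt{2/\pi}$. The residual in the definition of $\nu$ is $\frac12\big(|\xi|-\frac c2(\xi^2+1)\big)$. Since $\mathbb E|\xi|=c$ and $\mathbb E|\xi|^5=8c$,

$$\nu=\tfrac14(2-7c^2+4c^2)=\frac{\pi-3}{2\pi}>0.$$

**Shifted ReLU.** Let $a(t)=(t-b)_+$ with $b\ne0$, and let $\varphi$ be the Gaussian density. Integration by parts gives $\alpha_2=\varphi(b)$ and $\alpha_3=b\varphi(b)$, both nonzero.

**Hyperbolic tangent.** Oddness gives $\alpha_2=0$, while $\alpha_3=\mathbb E[\xi\tanh''(\xi)]<0$.

| Activation | Optimal exponent, $q=1$ | Optimal exponent, $q\ge2$ |
|---|---|---|
| ReLU | $5/2$ | $2$ |
| Shifted ReLU | $7/3$ | $2$ |
| $\tanh$ | $5/2$ | $5/2$ |

**Table 2:** Consequences of Theorems 4.1–4.3 under Assumption 2.1.

## 6 Discussions

In the model studied here, the sample exponent of the CLA estimator cannot be improved for ReLU networks with several outputs. With one output, its sample size can be reduced by a factor of at least $d^{1/2-o(1)}$ for ReLU and $d^{2/3-o(1)}$ for shifted ReLU. No method has a smaller exponent than Algorithm 1 in these cases.

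These results concern recovery of the first-layer update, and they do not bound prediction risk. The proofs use the large width and the fresh output layer. We have not treated narrower networks, an informative prior output layer, or the deletion of several directions.

# A Appendix

## A.1 Proof of Theorems

**Notations:** Put $p=d-1$. A GOE matrix $G$ is a centered symmetric Gaussian matrix with $\operatorname{Var}\langle G,A\rangle=2\|A\|_F^2$ for symmetric $A$. We write $X=O_*(b)$ if $\|X\|_{L^r}\le C_rb$ for each fixed $r$ and all large $d$. Such bounds multiply, by Hölder's inequality.

We use three standard facts:

- A $p\times p$ GOE matrix has $\mathbb E\|G\|\lesssim\sqrt p$, and $\|G\|\le3\sqrt p$ with high probability.
- (Hypercontractivity) A Gaussian polynomial $f$ of degree at most four has $\|f\|_{L^r}\le C_r\|f\|_{L^2}$.
- (Interlacing) The eigenvalue counts of a symmetric matrix and of its compression to a hyperplane differ by at most one on any interval.

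### A.1.1 Lemma A.1.1 (Gaussian divergence)

Let $\Sigma,\Sigma_0\succeq I_n/2$, $\delta\in\mathbb R^n$, $F\in\mathbb R^{n\times2}$ and $x\in\mathbb R^2$. Then

$$\mathrm{KL}\big(\mathcal N(\delta+Fx,\Sigma)\,\|\,\mathcal N(0,\Sigma_0+FF^T)\big)\le\|\Sigma-\Sigma_0\|_F^2+2\|\delta\|^2+\|x\|^2+\log(1+2\|F\|_F^2).$$

**Proof:** Put $E=\Sigma-\Sigma_0$. Taylor's formula for $-\log\det$ gives

$$\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma_0))=\tfrac12\int_0^1(1-t)\operatorname{tr}\big[((\Sigma_0+tE)^{-1}E)^2\big]dt\le\|E\|_F^2.$$

Replacing $\Sigma_0$ by $\Omega=\Sigma_0+FF^T$ decreases the trace term of the divergence. It increases the determinant term by at most $\log(1+2\|F\|_F^2)$. The mean contributes at most $\delta^T\Omega^{-1}\delta+x^TF^T\Omega^{-1}Fx\le2\|\delta\|^2+\|x\|^2$. ∎

### A.1.2 Lemma A.1.2 (Reduction to a Gaussian process)

Following Neal (1996), define the *limit model* by $Y_{ij}=g_j(Z_i)+\epsilon_{ij}$. Given $u$, the $g_j$ are independent centered Gaussian processes with covariance

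$$K(z,z')=\mathbb E_w[a(w^Tz)a(w^Tz')],\qquad w\sim\mathcal N(0,P/d),$$

and $W_1$ is independent of everything else. Under Assumption 2.1, the following hold, with unit-vector estimators $\widehat u$ and with the expectations on the right taken in the limit model:

1. $\inf\mathcal R\ge1-\sup_{\widehat u}\mathbb E\langle\widehat u,u\rangle^2-o(1)$.
2. $\mathcal R(-tW_1\widehat u\widehat u^T)=1+t^2-2t\,\mathbb E\langle\widehat u,u\rangle^2+o(1)$, uniformly in $\widehat u$ and $t\in[0,1]$.

**Proof:** In model (1), condition on $u$, $W_1$ and the inputs. The $q$ response vectors are independent centered Gaussians with covariance $I+K_m$. Here $K_m$ averages $m$ independent matrices whose mean over $W_1$ is $K_\infty=(K(Z_i,Z_j))_{ij}$. Hence $\mathbb E\|K_m-K_\infty\|_F^2\lesssim n^2/m$. By Lemma A.1.1 and Pinsker's inequality, the two joint laws of $u$, $W_1$ and the sample are at total variation distance $o(1)$. It therefore suffices to prove both claims within model (1).

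The matrix $J=\frac dmW_1^TW_1$ has $\mathbb E\|J-I\|_F^2=d(d+1)/m\to0$, which gives claim 2. The Bayes estimator is $-W_1\Pi$, where $\Pi$ is the posterior mean of $uu^T$. Since $\Pi\succeq0$ has trace one, its risk is

$$1-\mathbb E\operatorname{tr}(\Pi J\Pi)\ge1-\mathbb E\|\Pi\|-o(1).$$

Finally, $\mathbb E\|\Pi\|=\sup_{\widehat u}\mathbb E\langle\widehat u,u\rangle^2$. ∎

**From now on we work in the limit model.** Write $g=g_1$. We use two descriptions of this process.

First, $g(z)=\sum_l\xi_l\,\mathbb E_w[a(w^Tz)f_l(w)]$, for an orthonormal basis $(f_l)$ of $L^2(w)$ and independent standard Gaussians $\xi_l$. Given $g$, the sample is i.i.d. By Fubini's theorem, $\|g\|_{L^r(Z)}=O_P(1)$ for each $r$. A bounded linear image of $g\in L^2(Z)$ is centered Gaussian, with the same second moments as the image of $a(w^T\cdot)$. Put

$$\alpha_k(s)=s^{-k/2}\,\mathbb E[a(\sqrt s\,\xi)\mathrm{He}_k(\xi)],\qquad H=\mathbb E_Z[g(Z)S(Z)],\qquad T=\mathbb E_Z[g(Z)S_3(Z)].$$

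Given $u$, it follows that

$$H\text{ and }T\text{ have the second moments of }\ \alpha_2(\|w\|^2)\,w^{\otimes2}\ \text{ and }\ \alpha_3(\|w\|^2)\,w^{\otimes3}. \tag{4}$$

Second, let $s=\|Pz\|^2/d$, $s'=\|Pz'\|^2/d$ and $t=z^TPz'/d$. Mehler's formula gives the expansion used by Daniely et al. (2016):

$$K=\sum_{k\ge0}\kappa_k,\qquad\kappa_k=\alpha_k(s)\alpha_k(s')t^k/k!.$$

Each term is positive semidefinite, so we may write

$$g(z)=\alpha_0(s)\xi_0+\alpha_1(s)\frac{b^TPz}{\sqrt d}+\alpha_2(s)\frac{z^TPGPz}{2d}+g^{\ge3}(z). \tag{5}$$

Here $\xi_0$ and $b\in\mathbb R^d$ are standard Gaussian, $G$ is GOE, and $g^{\ge3}$ has covariance $\sum_{k\ge3}\kappa_k$. The four are independent given $u$.

### A.1.3 Lemma A.1.3 (Effect of the projection on the kernel)

Let $K^{\ge k}$ be the $n\times n$ matrix of $\sum_{l\ge k}\kappa_l$ on the inputs. A bar denotes the same quantity with $P$ replaced by $I$. Put

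$$\beta_n=\frac n{d^2}+\frac{n^2}{d^5}+\alpha_3^2\frac{n^2}{d^4}.$$

Then $\alpha_k(s_i)-\alpha_k=O_*(d^{-1/2})$ and $\alpha_k(s_i)-\alpha_k(\bar s_i)=O_*(d^{-1})$ for each fixed $k$. Also $K^{\ge4}_{ij}=O_*(d^{-2})$ for $i\ne j$, and

$$\mathbb E\|K^{\ge3}-\bar K^{\ge3}\|_F^2\lesssim\beta_n,\qquad\mathbb E\|K^{\ge2}-\bar K^{\ge2}\|_F^2\lesssim\beta_n+\alpha_2^2\frac{n^2}{d^3}.$$

**Proof:** For $i\ne j$, both $s_i-1$ and $t_{ij}$ are $O_*(d^{-1/2})$. With $\zeta_i=u^TZ_i$, the changes $\bar s_i-s_i=\zeta_i^2/d$ and $\bar t_{ij}-t_{ij}=\zeta_i\zeta_j/d$ are $O_*(d^{-1})$.

Differentiating Gaussian densities shows that $\alpha_k(s)$ and $\mathbb E\,a(\sqrt s\xi)^2$ are smooth for $s>0$, and that $K$ is smooth in $(s,s',t)$ for $t^2<ss'$. Globally, $|\alpha_k(s)|\le C_ks^{-k/2}(1+\sqrt s)$, and $\sum_k|\kappa_k|\lesssim1+s+s'$ by Cauchy–Schwarz. The triple $(s_i,s_j,t_{ij})$ and its barred version leave a fixed neighborhood of $(1,1,0)$ with probability $O(e^{-cd})$. Local Taylor estimates therefore hold in the $O_*$ sense.

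This proves the claims on $\alpha_k(s_i)$. It also shows that each diagonal entry changes by $O_*(d^{-1})$. Off the diagonal:

- The tail $\sum_{k\ge4}\kappa_k$ is $t^4$ times a smooth function near $(1,1,0)$. It is $O_*(d^{-2})$ and changes by $O_*(d^{-5/2})$.
- For $k\in\{2,3\}$, the term $\kappa_k$ changes by $O_*(d^{-(k+1)/2})$.
- If moreover $\alpha_k=0$, then $\alpha_k(s_i)\alpha_k(s_j)$ is $O_*(d^{-1})$ and changes by $O_*(d^{-3/2})$. In that case $\kappa_k$ changes by $O_*(d^{-5/2})$.

Summing the squares completes the proof. ∎

### A.1.4 Lemma A.1.4 (Sampling error)

Let $(V_i,Z_i)$ be i.i.d., with $Z_i$ standard Gaussian and $\|V_i\|_{L^{200}}\le L$. Let $\Psi(z)$ be a $D_1\times D_2$ matrix of polynomials of degree at most four, with $\|y^T\Psi(Z)y'\|_{L^2}\le\sigma$ for all unit $y,y'$. Suppose $n\ge d$, $D_1,D_2\le d^2$ and $\min(D_1,D_2)\le n^{0.96}$. Then

$$\mathbb E\Big\|\frac1n\sum_iV_i\Psi(Z_i)-\mathbb E[V\Psi(Z)]\Big\|\lesssim L\sigma\sqrt{\frac{\max(D_1,D_2)\log d}n}.$$

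**Proof:** Theorem I of Tropp (2016) states that independent centered $D_1\times D_2$ matrices $X_i$ satisfy

$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\le\sqrt{\ell v}+\ell\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$

where $\ell=4(1+2\lceil\log(D_1+D_2)\rceil)$ and $v=\max\{\|\sum\mathbb EX_iX_i^T\|,\|\sum\mathbb EX_i^TX_i\|\}$.

Let $X_i$ be $V_i\Psi(Z_i)$ minus its mean. Hölder's inequality and hypercontractivity give $v\lesssim nL^2\sigma^2\max(D_1,D_2)$. They also bound the $L^{100}$ norm of $\|X_i\|_F$ by $CL\sigma\sqrt{D_1D_2}$. The second term is thus $O(n^{0.01}L\sigma\sqrt{D_1D_2}\log d)$. Since $\min(D_1,D_2)\le n^{0.96}$, division by $n$ gives the claim. ∎

We apply this lemma conditionally on $g$ and on other folds, with $L=O_P(1)$. Note that $\mathbb E\langle S(Z),A\rangle^2\le2\|A\|_F^2$ and $\mathbb E\langle S_3(Z),A\rangle^2\le6\|A\|_F^2$.

### A.1.5 Lemma A.1.5 (Eigenvalues near zero)

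Call a sequence of random symmetric $p\times p$ matrices $A$ *regular* if, for every $\gamma>0$ and every sequence $\delta_p\to0$,

$$\sup_{|z|\le\delta_p,\ \operatorname{Im}z\ge p^{-1+\gamma}}\Big|\frac1p\operatorname{tr}(A-z)^{-1}-\mathrm i\Big|=o_P(1).$$

Regularity is preserved by multiplication by a scalar $1+o(1)$. It is also preserved by adding $tI$ with $t=o_P(1)$, even when $t$ depends on $A$.

1. If $G$ is GOE and $A'$ is symmetric and independent of $G$, with $\|A'\|=o_P(1)$, then $G/\sqrt p+A'$ is regular.
2. Let $A$ be regular, $\eta\to0$ and $\eta\ge p^{-1+\gamma}$. With high probability, $A$ has at most $2.5\eta p$ eigenvalues in $[-\eta,\eta]$ and at least $\eta p/3$ in $[-4\eta,4\eta]$.

**Proof:** We use the following case of Theorem 2.2 of Erdős et al. (2019). For deterministic symmetric $A'$ with $\|A'\|\le1$, let $X(z)$ be the unique solution with positive imaginary part of

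$$-X^{-1}=z-A'+\mu I+X^T/p,\qquad\mu=\operatorname{tr}X/p.$$

Let $\rho(t)=\pi^{-1}\operatorname{Im}\mu(t+\mathrm i0)$. With probability at least $1-C_\gamma/p$,

$$\big|p^{-1}\operatorname{tr}(G/\sqrt p+A'-z)^{-1}-\mu(z)\big|\le p^{-\gamma/2}$$

simultaneously for all $|z|\le1$ with $\operatorname{Im}z\ge p^{-1+\gamma}$ and $\rho(\operatorname{Re}z)\ge1/4$.

For claim 1, condition on $A'$. It suffices to show that $\mu(z)\to\mathrm i$ uniformly in the upper half-plane as $\|A'\|+|z|\to0$ and $p\to\infty$, since this also gives $\rho\ge1/4$ near zero. By uniqueness, $X$ is diagonal in an eigenbasis of $A'$. Imaginary parts give $\operatorname{Im}X_{jj}\ge|X_{jj}|^2\operatorname{Im}\mu$, so $\frac1p\sum_j|X_{jj}|^2\le1$. Hence $|X_{jj}|/p\le p^{-1/2}$ and $-1/X_{jj}=\mu+o(1)$ uniformly in $j$. Some $|X_{jj}|$ is at most one, so $|\mu|\ge1-o(1)$. Averaging now gives $\mu=-1/\mu+o(1)$. As $|\mu|\le1$ and $\operatorname{Im}\mu>0$, we get $\mu\to\mathrm i$.

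For claim 2, use

$$\mathbf 1_{|t|\le\eta}\le\frac{2\eta^2}{t^2+\eta^2},\qquad\mathbf 1_{|t|\le4\eta}\ge\frac{\eta^2}{t^2+\eta^2}-\frac{2\eta^2}{t^2+16\eta^2}.$$

Summed over the eigenvalues, the right sides are $(2+o_P(1))\eta p$ and $(\frac12+o_P(1))\eta p$. ∎

### A.1.6 Lemma A.1.6 (A diffuse law on the sphere)

Suppose $\Lambda\succeq0$ has at least $k\geq1$ eigenvalues in $[0,k/4]$. Let $\pi_\Lambda$ be the law on the unit sphere with density proportional to $e^{-u^T\Lambda u}$. For every law $\pi$ on the sphere and every unit vector $v$,

$$\mathbb E_\pi\langle v,u\rangle^2\le\frac8k\big(\mathrm{KL}(\pi\|\pi_\Lambda)+1\big).$$

**Proof:** Take $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_1,\dots,\lambda_k\le k/4$. Fix integers $j_1,\dots,j_d\ge0$. Let $\mathbb E'$ refer to the density on the sphere proportional to $f(u)=e^{-u^T\Lambda u}\prod_iu_i^{2j_i}$. By rotation invariance, $(u_l\partial_i-u_i\partial_l)(u_iu_lf)$ integrates to zero over the sphere. For $l\ne i$ this gives

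$$(1+2j_l)\,\mathbb E'u_i^2=(1+2j_i)\,\mathbb E'u_l^2+2(\lambda_l-\lambda_i)\,\mathbb E'u_i^2u_l^2,$$

and for $l=i$ the identity is trivial. Summing over $l\le k$ gives $k\,\mathbb E'u_i^2\le1+2j_i+\frac k2\mathbb E'u_i^2$. Therefore $\mathbb E'u_i^2\le2(1+2j_i)/k$.

By induction, every even mixed moment of $\pi_\Lambda$ is at most the corresponding moment of $\mathcal N(0,2I/k)$. All other mixed moments vanish by symmetry. Expanding the exponential yields $\mathbb E_{\pi_\Lambda}e^{k\langle v,u\rangle^2/8}\le\sqrt2$. Now apply the Donsker–Varadhan inequality $\mathbb E_\pi h\le\mathrm{KL}(\pi\|\pi_\Lambda)+\log\mathbb E_{\pi_\Lambda}e^h$. ∎

### A.1.7 Theorem 4.1

**Proof:** By Lemma A.1.2, it suffices to bound $\mathbb E\langle\widehat u,u\rangle^2$. In this proof $Z$ denotes all the inputs. We use the fact that mutual information with $u$ is at most the expected divergence from any reference law that does not depend on $u$.

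**Step 1: the first and third rows of Table 1.** For each output, take as reference the law given $Z$ of

$$\Big(\alpha_0(\bar s_i)\xi_0+\alpha_1(\bar s_i)\frac{b^TZ_i}{\sqrt d}\Big)_{i\le n}+\mathcal N(0,I+\bar K^{\ge2}).$$

Fix $(u,Z)$. By joint convexity of the divergence, we may condition both this law and the true law on $(\xi_0,Pb)$. Their means then differ by

$$\delta_i=\big(\alpha_0(s_i)-\alpha_0(\bar s_i)\big)\xi_0+\big(\alpha_1(s_i)-\alpha_1(\bar s_i)\big)\frac{b^TPZ_i}{\sqrt d}=O_*(d^{-1}).$$

The true covariance is $I+K^{\ge2}$. The reference covariance is $I+\bar K^{\ge2}+ff^T$, where $f_i=\alpha_1(\bar s_i)u^TZ_i/\sqrt d$. The outputs are conditionally independent, so Lemmas A.1.1 and A.1.3 give

$$I(u;Y\mid Z)\lesssim\log(2+n)+\beta_n+\alpha_2^2n^2/d^3.$$

In the first and third rows, this is $o(d)$ when $n=o(d^\theta)$. Apply Lemma A.1.6 to the posterior, with $\Lambda=0$ and $k=d$. It gives $\mathbb E\langle\widehat u,u\rangle^2\to0$ uniformly in $\widehat u$.

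**Step 2: revealing the quadratic part.** Let $q=1$ and $d^{2.1}\le n\le d^{5/2}$. Define a linear map $\Phi$ from symmetric matrices to $\mathbb R^n$ by

$$(\Phi A)_i=\alpha_2(\bar s_i)\langle S(Z_i),A\rangle/(2d).$$

It depends only on $Z$, and $\Phi^*\Phi=\frac1{4d^2}\sum_i\alpha_2(\bar s_i)^2S(Z_i)\otimes S(Z_i)$. By hypercontractivity, the mean of each summand has bounded operator norm. Since $d^2\le n^{0.96}$, Lemma A.1.4 shows that

$$\mathcal E=\{\|\Phi\|^2\le C_0n/d^2\}$$

has high probability for some constant $C_0$.

Put $\tau^2=d^2/(4C_0n)$, and let $G'$ be a GOE matrix independent of $u$, $Z$ and the terms of (5). On $\mathcal E$, we realize the noise as

$$\epsilon=\tau\Phi G'+\epsilon',\qquad\epsilon'\sim\mathcal N(0,\Sigma'),\qquad\Sigma'=I-2\tau^2\Phi\Phi^*\succeq I/2,$$

with $\epsilon'$ independent of the other variables given $Z$. Off $\mathcal E$, we draw $\epsilon$ independently. This leaves the model unchanged. We now give the estimator the extra observation

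$$M=PGP+\tau G'.$$

The pair $(u,M)$ is independent of $Z$.

**Step 3: the remaining information.** On $\mathcal E$, equation (5) gives

$$(Y-\Phi M)_i=\alpha_0(s_i)\xi_0+\alpha_1(s_i)\frac{b^TPZ_i}{\sqrt d}+\delta_i'+hf_i'+g^{\ge3}(Z_i)+\epsilon_i',$$

where

$$\delta_i'=\big(\alpha_2(s_i)-\alpha_2(\bar s_i)\big)\frac{Z_i^TPGPZ_i}{2d}=O_*(d^{-1}),\qquad f_i'=\alpha_2(\bar s_i),\qquad h=\frac{\operatorname{tr}(PGP)}{2d}.$$

As reference for $Y-\Phi M$, take the law of Step 1 with $I+\bar K^{\ge2}$ replaced by $\Sigma'+\bar K^{\ge3}+f'f'^T$. It depends only on $Z$.

Fix $(u,M,Z)$ and, by joint convexity, condition further on $(G,G',\xi_0,Pb)$. Apply Lemma A.1.1 with mean error $\delta+\delta'$, with $F=[f,f']$ and $x=(0,h)$, and with $\Sigma=\Sigma'+K^{\ge3}$ and $\Sigma_0=\Sigma'+\bar K^{\ge3}$. We have $\mathbb Eh^2\lesssim1$ and $\mathbb E\|F\|_F^2\lesssim n$.

Let $\pi$ be the posterior of $u$ given $(M,Z,Y)$, and let $\pi^M$ be its posterior given $M$. By Lemma A.1.3,

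$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\pi\|\pi^M)\big]\lesssim\log d+\beta_n. \tag{6}$$

**Step 4: the posterior given $M$.** Given $u$, the density of $M$ is a constant independent of $u$ times

$$\exp\Big(-\frac{\|PMP\|_F^2}{4(1+\tau^2)}-\frac{\|M-PMP\|_F^2}{4\tau^2}\Big).$$

The two squared norms sum to $\|M\|_F^2$, and the second equals $2\|Mu\|^2-(u^TMu)^2$. Put $\omega=1/(4\tau^2(1+\tau^2))$ and $\Lambda=2\omega M^2$. Then $d\pi^M/d\pi_\Lambda$ is proportional to $e^{\omega(u^TMu)^2}$, with normalizing constant at least one. Its logarithm is therefore at most $\omega(u^TMu)^2$, which has mean $2\omega\tau^2\le1/2$. Adding this to (6) gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\pi\|\pi_\Lambda)\big]\lesssim\log d+\beta_n. \tag{7}$$

The compression of $M$ to $u^\perp$ is $\sqrt{1+\tau^2}$ times a GOE matrix. Take $\eta=\tau^2/400$, so that $\eta\to0$ and $\eta\gtrsim d^{-1/2}$. Put $k=\lfloor\eta d/4\rfloor\asymp d^3/n$. By Lemma A.1.5 and interlacing, with high probability $M$ has $k$ eigenvalues of absolute value at most $5\eta\sqrt d$. For large $d$, the corresponding eigenvalues of $\Lambda$ are at most

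$$25\eta^2d/(2\tau^2)=\eta d/32\le k/4.$$

Lemma A.1.6 and (7) now give

$$\mathbb E\langle\widehat u,u\rangle^2\le o(1)+\frac{Cn}{d^3}(\log d+\beta_n)\le o(1)+C\Big(\frac{n^2}{d^5}+\alpha_3^2\frac{n^3}{d^7}\Big).$$

This proves (3), and also the second row of Table 1 when $n\ge d^{2.1}$. For smaller $n$, give the estimator in the limit model additional samples, up to a total of $\lceil d^{2.1}\rceil$. Finally, the zero update shows that $\inf\mathcal R\le1$. ∎

### A.1.8 Lemma A.1.8 (The spectral window)

Suppose $\alpha_2\ne0$ and $d^{2.1}\le n\le d^{3-\gamma}$ for some $\gamma>0$. For one output, put

$$B=\frac{\sqrt d}{\alpha_2n}\sum_iY_iS(Z_i),\qquad\widehat\sigma^2=\frac1n\sum_iY_i^2,\qquad\Gamma=\frac{\widehat\sigma^2d^2}{\alpha_2^2n}.$$

Then the compression $A$ of $B$ to $u^\perp$ is regular. If $\eta\to0$ and $\eta\ge d^{-1+\gamma'}$ for some $\gamma'>0$, then

$$u^T\eta^2(B^2+\eta^2I)^{-1}u=(1+o_P(1))\frac\eta{\eta+\Gamma}. \tag{8}$$

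Note that $\widehat\sigma^2=1+\|g\|_{L^2}^2+o_P(1)$, so $\Gamma$ has order $d^2/n$ in probability. Equation (8) describes a Cauchy, or Breit–Wigner, profile. Such profiles are known for deformed Wigner matrices (see Benigni, 2020). The work here is to obtain one for the Stein matrix.

**Proof:** Fix $u$ and write $Z_i=(x_i,\zeta_i)\in u^\perp\oplus\mathbb Ru$. Let $\phi(x)$ be the traceless part of $xx^T$ on $u^\perp$. Let $G_0$ be the traceless part of the compression of $G$ in (5). Write

$$g(x)=\alpha_2(s)\,x^TG_0x/(2d)+\widetilde g(x),$$

where $\widetilde g$ is independent of $G_0$. The traceless part of $A$ is $\mathcal TG_0/\sqrt d+A_1$, where

$$\mathcal T=\frac1n\sum_i\frac{\alpha_2(s_i)}{2\alpha_2}\,\phi(x_i)\otimes\phi(x_i),\qquad A_1=\frac{\sqrt d}{\alpha_2n}\sum_i\big(\widetilde g(x_i)+\epsilon_i\big)\phi(x_i).$$

The pair $(\mathcal T,A_1)$ is independent of $G_0$.

*The matrix $A_1$ is small.* Put $\widetilde H=\mathbb E_x[\widetilde g(x)\phi(x)]$. Then $\mathbb E\|\widetilde H\|_F^2$ is the integral of the covariance of $\widetilde g$ against

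$$\langle\phi(x),\phi(x')\rangle=(x^Tx')^2-\|x\|^2\|x'\|^2/p=O_*(d).$$

The radial and odd terms of that covariance integrate to zero, which leaves $\sum_{k\ge4}\kappa_k=O_*(d^{-2})$. Thus $\mathbb E\|\widetilde H\|_F^2\lesssim1/d$.

The matrix $\widetilde H$ is centered Gaussian and invariant in law under orthogonal conjugation. Traceless symmetric matrices form an irreducible representation, so $\widetilde H$ is distributed as a multiple of $G_0$. Hence $\|\widetilde H\|=O_P(1/d)$. Lemma A.1.4 then gives

$$\|A_1\|=O_P\big(d^{-1/2}+d\sqrt{\log d/n}\big)=o_P(1).$$

*The matrix $A$ is regular.* On traceless symmetric matrices, $\mathbb E[\phi\otimes\phi]=2I$. Hypercontractivity and Lemma A.1.3 give $\|\mathbb E\mathcal T-I\|\lesssim d^{-1/2}$. By Lemma A.1.4, there is a deterministic $\delta\to0$ such that $\|\mathcal T-I\|\le\delta$ with high probability.

On this event, given $(\mathcal T,A_1)$, the matrix $\mathcal TG_0$ has the law of $(1-\delta)G_0+\mathcal T'G_0'$. Here $G_0'$ is an independent copy of $G_0$, and $\mathcal T'=(\mathcal T^2-(1-\delta)^2I)^{1/2}$ has norm at most $2\sqrt\delta$. Increasing the covariance of a centered Gaussian increases its expected norm, by Jensen's inequality. So $\mathbb E\|\mathcal T'G_0'\|\le2\sqrt\delta\,\mathbb E\|G_0\|=o(\sqrt d)$.

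The matrix $G_0/\sqrt p$ is a normalized GOE matrix plus a scalar shift of size $o_P(1)$. By Lemma A.1.5, the traceless part of $A$ is regular. Also,

$$\frac{\operatorname{tr}A}p=\frac{\sqrt d}{\alpha_2p}\Big(\operatorname{tr}H+O_P\big(\sqrt{d/n}\big)\Big)=o_P(1),$$

because $\mathbb E(\operatorname{tr}H)^2\lesssim1$ by (4). Hence $A$ is regular.

*The Schur complement.* The other blocks of $B$ are

$$v=\frac{\sqrt d}{\alpha_2n}\sum_iY_i\zeta_ix_i,\qquad u^TBu=\frac{\sqrt d}{\alpha_2n}\sum_iY_i(\zeta_i^2-1).$$

The $\zeta_i$ are independent of all the $(x_j,Y_j)$. So $u^TBu=O_P(\sqrt{d/n})=o_P(\Gamma)$. Given the $(x_j,Y_j)$, the vector $v$ is centered Gaussian with covariance $\frac d{\alpha_2^2n}(\widehat\sigma^2I+E)$, where $E=\frac1n\sum_iY_i^2S(x_i)$.

Given $g$, the mean of $E$ has Frobenius norm at most $\sqrt2\|g^2\|_{L^2}$, and its fluctuation has Frobenius norm $O_P(d/\sqrt n)$. Thus $\|E\|_F=O_P(1)$.

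Let $R=(A-\mathrm i\eta)^{-1}$. Regularity gives $\operatorname{tr}R=(\mathrm i+o_P(1))d$ and $\|R\|_F^2=\eta^{-1}\operatorname{Im}\operatorname{tr}R=o_P(d^2)$. The conditional mean and variance of a Gaussian quadratic form yield

$$v^TRv=\frac d{\alpha_2^2n}\big(\widehat\sigma^2\operatorname{tr}R+O_P(\|R\|_F)\big)=(\mathrm i+o_P(1))\Gamma.$$

Therefore

$$u^T(B-\mathrm i\eta)^{-1}u=\frac1{u^TBu-\mathrm i\eta-v^TRv}=\frac{\mathrm i+o_P(1)}{\eta+\Gamma}.$$

Take imaginary parts and multiply by $\eta$. ∎

### A.1.9 Lemma A.1.9 (Population matrices)

Let $H_j=\mathbb E_Z[g_j(Z)S(Z)]$. Let $g_\perp$ be $g$ minus its $L^2(Z)$ projection onto polynomials of degree at most two. Consider the following cases:

1. $q\ge2$, $\alpha_2\ne0$ and $Q=\sum_jH_j^2$.
2. $\alpha_3\ne0$ and $Q=TT^T$.
3. $\alpha_3=0$, $\nu\ne0$ and $Q=\operatorname{sign}(\nu)\,\mathbb E_Z[g_\perp(Z)^2S(Z)]$.

In each case, $Qu=0$ and $\|Q\|=O_P(1/d)$. For some constant $c>0$, we have $Q\succeq cP/d$ with high probability.

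**Proof:** Fix $u$. All the functions involved depend only on $PZ$, which gives $Qu=0$. We work on $u^\perp$.

*Case 1.* The length and direction of $w$ are independent, and $\mathbb E(w^TAw)^2=(2\|A\|_F^2+(\operatorname{tr}A)^2)/d^2$ for symmetric $A$. By (4), we may write $H_j=c_d(G_j+\xi_jI)/d$. Here the $G_j$ are independent GOE matrices, the $\xi_j$ are standard Gaussians, and $c_d\to|\alpha_2|$. This gives the bound on $\|Q\|$.

For a fixed unit vector $v$, the vector $(G_1v,G_2v)\in\mathbb R^{2p}$ is Gaussian with covariance at least $I$. Its norm is at most $\delta\sqrt p$ with probability at most $(C\delta)^{2p}$. Take a union bound over a $\delta/10$-net of size at most $(30/\delta)^p$, with $\delta$ a small constant. With high probability the map $v\mapsto(G_1v,G_2v)$ has norm at most $5\sqrt p$, so its least singular value is at least $\delta\sqrt p/2$. The shifts $\xi_jI$ change this by $O_P(1)$.

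*Case 2.* By (4) and rotation invariance, $\mathbb EQ=(\alpha_3^2+o(1))P/d$. Let $w'$ be an independent copy of $w$. Wick's formula gives

$$\mathbb E\|Q-\mathbb EQ\|_F^2\le2\,\mathbb E\big[\alpha_3(\|w\|^2)^2\alpha_3(\|w'\|^2)^2(w^Tw')^4\|w\|^2\|w'\|^2\big]\lesssim d^{-2}.$$

So $\|Q\|=\|T\|^2=O_P(1/d)$.

Fix a unit vector $v$. For symmetric $A$ supported on $\{u,v\}^\perp$, equation (4) gives

$$\operatorname{Var}\langle T,v\otimes A\rangle=c_d'\,\mathbb E[(w^Tv)^2(w^TAw)^2]\ge2c_d'\|A\|_F^2/d^3,$$

where $c_d'\to\alpha_3^2$. These matrices form a space of dimension $p(p-1)/2$. Hence

$$\mathbb P\big(\|T^Tv\|\le\delta/\sqrt d\big)\le(C\delta)^{p(p-1)/2}.$$

Take $\delta$ small and use a $1/d$-net of size at most $(3d)^p$. Since $\|T\|\le1$ with high probability, we get $\|T^Tv\|\ge\delta/\sqrt d-1/d$ for all unit $v$.

*Case 3.* Put $h_k=\mathrm{He}_k/\sqrt{k!}$, $e=w/\|w\|$ and $\mu_k=\mathbb E_\xi[a(\|w\|\xi)h_k(\xi)]$. The process $g_\perp$ has the second moments of $r_w(z)=\sum_{k\ge3}\mu_kh_k(e^Tz)$. By rotation invariance, $\mathbb EQ$ is a multiple of $P$. Its trace is

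$$\operatorname{sign}(\nu)\,\mathbb E\big[r_w(Z)^2((e^TZ)^2-1)\big]\to|\nu|,$$

because $a$ is Lipschitz and $\|w\|-1=O_*(d^{-1/2})$. Wick's formula gives

$$\mathbb E\|Q-\mathbb EQ\|_F^2=2\,\mathbb E_{w,w'}\big\|\mathbb E_Z[r_wr_{w'}S]\big\|_F^2.$$

Let primes refer to $w'$, and put $\rho=e^Te'=O_*(d^{-1/2})$. Apply the identity $\mathbb E[fS]=\mathbb E\nabla^2f$ term by term. For $|\rho|\le1/2$, this shows that $\mathbb E_Z[r_wr_{w'}S]$ equals

$$\sum_{k\ge3}\Big[k\rho^{k-1}\mu_k\mu_k'(ee'^T+e'e^T)+\sqrt{(k+1)(k+2)}\,\rho^k\big(\mu_{k+2}\mu_k'\,ee^T+\mu_k\mu_{k+2}'\,e'e'^T\big)\Big].$$

We have $\sum_k\mu_k^2=O_*(1)$. Since $\alpha_3=0$, we also have $\mu_3=O_*(d^{-1/2})$. The sum therefore has Frobenius norm $O_*(d^{-3/2})$. The event $|\rho|>1/2$ has probability $O(e^{-cd})$, and on it we use the bound $\sqrt2\|r_w\|_{L^4}\|r_{w'}\|_{L^4}$. We conclude that $\|Q-|\nu|P/d\|=o_P(1/d)$. ∎

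### A.1.10 Lemma A.1.10 (Selection within the window)

Let $Q$ be as in Lemma A.1.9, let $U$ have orthonormal columns, and let $\widehat Q$ be symmetric. Suppose

$$\|U^Tu\|=1-o_P(1),\qquad\|\widehat Q-U^TQU\|=o_P(1/d). \tag{9}$$

If $\widehat y$ is a unit eigenvector for the smallest eigenvalue of $\widehat Q$ and $\widehat u=U\widehat y$, then $\mathbb E\langle\widehat u,u\rangle^2\to1$.

**Proof:** Compare $\widehat u$ with $\widetilde u=UU^Tu/\|U^Tu\|$. With high probability,

$$\frac cd\|P\widehat u\|^2\le\widehat u^TQ\widehat u\le\widetilde u^TQ\widetilde u+2\|\widehat Q-U^TQU\|\le\|Q\|\big(1-\|U^Tu\|^2\big)+o_P(1/d).$$

The right side is $o_P(1/d)$, and $\langle\widehat u,u\rangle^2=1-\|P\widehat u\|^2$ is bounded. ∎

### A.1.11 Theorem 4.2

**Proof:** For claim 1, Lemma A.1.4 gives $\|\widehat B_j-H_j\|=O_P(\sqrt{d\log d/n})=o_P(d^{-1/2})$. Since $\|H_j\|=O_P(d^{-1/2})$, condition (9) holds with $U=I$ and $\widehat Q=\sum_j\widehat B_j^2$. Apply Lemmas A.1.10 and A.1.2.

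For claim 2, Theorem 4.1 covers any subsequence on which $n<d^{2.1}$. Otherwise, apply Lemma A.1.8 with $\eta=d^{-1+\gamma/2}$, so that $\eta/\Gamma=o_P(1)$. By Lemma A.1.5 and interlacing, $B$ has an eigenvalue in $[-4\eta,4\eta]$ with high probability. The eigenvalue of $\widehat u_{\rm St}$ is the one closest to zero, so it lies in this interval. Then (8) gives

$$\langle\widehat u_{\rm St},u\rangle^2\le17\,u^T\eta^2(B^2+\eta^2I)^{-1}u=o_P(1).$$

Apply Lemma A.1.2 with $t=1/(1+\lambda_1)$. ∎

### A.1.12 Theorem 4.3

**Proof:** By Lemmas A.1.2 and A.1.10, it suffices to verify (9). We have $N\gg d^\theta\log d$. Substituting the values of $D$ and $\theta$ in each of the four cases gives

$$\frac{d^4D\log^2d}{N^2}\to0\ \text{ if }\alpha_3\ne0,\qquad\frac{d^2D\log d}N\to0\ \text{ if }\alpha_3=0. \tag{10}$$

**The window.** If $\alpha_2=0$, then $U=I$. Otherwise, apply Lemma A.1.8 to the first fold with $\eta=D/(3d)$. Then $\Gamma/\eta=O_P(1/\log d)$, so the left side of (8) tends to one. Since $\eta^2/(t^2+\eta^2)\le1/2$ for $|t|\ge\eta$, the eigenvectors with eigenvalues in $[-\eta,\eta]$ carry all but $o_P(1)$ of the mass of $u$. With high probability there are at most $2.5\eta p+1\le D$ of them. Hence $\|U^Tu\|=1-o_P(1)$.

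**The case $\alpha_3\ne0$.** Put $E_l=U^T(\widehat T_l-T)$ and $F=U^T\widehat T_3$. Then $\widehat Q-U^TQU$ is the symmetric part of $E_2F^T+U^TTE_3^T$.

Lemma A.1.4 gives $\|E_3\|=O_P(d\sqrt{\log d/N})$. The same bound holds for $\|T\|$ and $\|F\|$, because $\|T\|=O_P(d^{-1/2})$ and $N\le d^3$.

Now apply Lemma A.1.4 to the $D\times D$ matrix $U^TS_3(z)F^T$ on fold 2, and to $U^TS_3(z)T^TU$ on fold 3. The values of $\sigma$ are $\sqrt6\|F\|$ and $\sqrt6\|T\|$. Thus

$$\|\widehat Q-U^TQU\|=O_P\Big(\sqrt{\frac{D\log d}N}\cdot d\sqrt{\frac{\log d}N}\Big),$$

which is $o_P(1/d)$ by (10).

**The case $\alpha_3=0$.** Write the error of the quadratic fit as

$$\psi(z)=\widehat g(z)-(g-g_\perp)(z)=e_0+e_1^Tz+\tfrac12\langle E,S(z)\rangle.$$

Second moments give $|e_0|=O_P(N^{-1/2})$, $\|e_1\|=O_P(\sqrt{d/N})$ and $\|\psi\|_{L^2}=O_P(d/\sqrt N)$. Lemma A.1.4 gives $\|E\|=O_P(\sqrt{d\log d/N})$.

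By hypercontractivity, every fixed moment of the residual $Y-\widehat g(Z)=g_\perp(Z)-\psi(Z)+\epsilon$, given $g$ and fold 2, is $O_P(1)$. Lemma A.1.4 on fold 3 and (10) then give

$$\big\|\widehat Q-\operatorname{sign}(\nu)\,U^T\mathbb E_Z[(g_\perp-\psi)^2S]\,U\big\|=O_P\big(\sqrt{D\log d/N}\big)=o_P(1/d).$$

It remains to remove $\psi$. Its square contributes

$$\mathbb E_Z[\psi^2S]=\mathbb E_Z\nabla^2(\psi^2)=2e_0E+2e_1e_1^T+2E^2,$$

which has norm $O_P(d\log d/N)=o_P(1/d)$.

For the cross term, let $g_{[k]}$ be the Hermite component of $g$ of degree $k$. Multiplication by $S_{jl}$ changes the Hermite degree by $-2$, $0$ or $2$, and its degree-lowering part is $\partial_j\partial_l$. So the projection of $g_\perp S_{jl}$ onto degrees at most two is $f_{jl}=\partial_j\partial_l(g_{[3]}+g_{[4]})$. These polynomials satisfy $\sum_{j,l}\|f_{jl}\|_{L^2}^2\le12\|g\|_{L^2}^2$. By the definition of $\widehat g$,

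$$\mathbb E_Z[g_\perp\psi S_{jl}]=\widehat{\mathbb E}_2[Yf_{jl}(Z)]-\mathbb E_Z[gf_{jl}].$$

Given $g$, this is centered, with variance at most $C\|Y\|_{L^4}^2\|f_{jl}\|_{L^2}^2/N$. Summing over $j$ and $l$ gives $\|\mathbb E_Z[g_\perp\psi S]\|_F=O_P(N^{-1/2})=o_P(1/d)$. This proves (9). ∎
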